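# Markov Chain Importance Sampling with Small Steps: a central limit theorem beyond the Monte Carlo rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chain importance sampling (MCIS) weights all $K$ proposals of a sampler by means of the mixture of the proposal densities used in the run. Schuster and Klebanov proved a central limit theorem at rate $K^{-1/2}$ for an idealized version and asked how the sampler should be tuned. We show that the implementable estimator, unchanged, converges faster than $K^{-1/2}$ in every dimension $d$ if the step size $s$ decreases suitably with $K$. For Metropolis–Hastings and unadjusted Langevin samplers with Gaussian proposals, we prove a central limit theorem at rate $sK^{-1/2}$ with variance $\mathbb E_\mu|\nabla f|^2$. Geometric ergodicity is not required. We also determine the worst-case error for Lipschitz integrands up to logarithmic factors. With $D=\max(d,2)$, the optimal step size is $K^{-1/(2D+2)}$ and the optimal error is $K^{-1/2-1/(2D+2)}$.

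## 1 Introduction

Markov chain Monte Carlo approximates integrals $\mu(f)=\int f\,d\mu$ when the density $\pi$ of $\mu$ on $\mathbb R^d$ is known only up to a factor:
$$\pi=\rho/\mathcal E,\qquad \mathcal E=\int\rho(x)\,dx .$$
Many samplers have the following form.

**Algorithm 1.1 (propose, then accept or reject).** Given $X_1$, repeat for $k=1,\dots,K$:

1. Generate a proposal $Y_k$ from a density $q(\cdot|X_k)$.
2. Move to $X_{k+1}=Y_k$ with probability $\alpha(X_k,Y_k)$. Otherwise stay at $X_{k+1}=X_k$.

Metropolis–Hastings (MH) uses $\alpha(x,y)=\min\{1,\rho(y)q(x|y)/(\rho(x)q(y|x))\}$. The unadjusted Langevin algorithm (ULA) uses $\alpha\equiv1$.

Schuster and Klebanov (2021) estimate $\mu(f)$ by importance weighting of all the $Y_k$. Their main theorem is a central limit theorem (CLT) at rate $K^{-1/2}$, under geometric ergodicity and moment conditions of order $2+\epsilon$. It concerns weights built from the stationary density $\rho_Y$ of the proposals, which is usually unknown. In practice $\rho_Y$ is estimated from the same run. They list the analysis of this practical estimator and the tuning of the sampler among their open problems.

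We show that tuning changes the rate in the CLT. Small steps make the chain mix slowly, yet they reduce the error of the practical estimator by a power of $K$. The improvement continues until the proposals stop covering the target, and we locate this point by matching upper and lower bounds.

Section 2 defines the estimator and the setting, and Section 3 states the results. Section 4 compares them with earlier work and Section 5 concludes. All proofs are in Appendix A.

## 2 The MCIS estimator with a vanishing step size

**Definition 2.1** (Schuster and Klebanov, 2021). Let $\hat\rho(y)=K^{-1}\sum_{k=1}^Kq(y|X_k)$ and
$$\hat I(f)=\frac1K\sum_{k=1}^K\frac{f(Y_k)\,\pi(Y_k)}{\hat\rho(Y_k)} .$$
The MCIS estimators of $\mu(f)$ and $\mathcal E$ are
$$\hat S_K(f)=\frac{\hat I(f)}{\hat I(1)},\qquad \hat{\mathcal E}_K=\mathcal E\,\hat I(1)=\frac1K\sum_{k=1}^K\frac{\rho(Y_k)}{\hat\rho(Y_k)} .$$

Both can be computed without knowing $\mathcal E$. Replacing $\hat\rho$ by $\rho_Y$ gives the idealized estimator. The following two assumptions are in force throughout.

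**Assumption 2.2 (target).** We have $\pi=e^{-U}$, where $U\in C^2(\mathbb R^d)$ has a Hessian of at most polynomial growth. For some $\gamma>0$, $x\cdot\nabla U(x)\ge|x|^\gamma$ for all large $|x|$.

**Assumption 2.3 (sampler).** The proposals are
$$Y_k=m_k+s\xi_k,\qquad m_k=X_k+s^2b(X_k),$$
with independent standard Gaussian vectors $\xi_k$, and one of the following holds.

- **(MH)** $\alpha$ is the MH acceptance probability, $b\in C^1$, and $b$ and $\nabla b$ have polynomial growth. The drift $b$ may depend on $s$ if these bounds are uniform.
- **(ULA)** $\alpha\equiv1$, $b=-\nabla U/2$, and $U\in C^4$ with derivatives of polynomial growth.

The step size $s=s_K$ is constant within a run but depends on its length. Put
$$L=\log K,\qquad D=\max(d,2),\qquad \eta=\frac1{Ks^D}.$$
We call $(s_K)$ *admissible* if $s_K\ge K^{-1/2}$ and $s_KL^A\to0$ for every $A$. Examples are $K^{-a}$ with $0<a\le1/2$, and $\exp(-\sqrt{\log K})$.

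We write $x\lessapprox y$ if $x\le L^Cy$ for all large $K$, and $x=\tilde O(y)$ if $|x|\lessapprox y$. The exponent $C$ does not depend on the sequence $(s_K)$ or on the starting point. If $x\lessapprox y\lessapprox x$, we write $x\asymp_{\log}y$.

**Remark 2.4.** Define
$$M(g)=\frac1K\sum_{k=1}^Kg(Y_k)-\int g\hat\rho\,dy=\frac1K\sum_{k=1}^K\Big(g(Y_k)-\int g(y)q(y|X_k)\,dy\Big).$$
Then we have the exact identity
$$\hat I(f)-\mu(f)=M(f\pi/\hat\rho).\tag{1}$$
For deterministic $g$, $M(g)$ is an average of martingale differences, and these have size $s$ if $g$ is Lipschitz. This is the source of the gain. The difficulty is that $\hat\rho$ depends on the whole run, and that the chain degenerates as $s\to0$.

## 3 Convergence properties

### 3.1 The mixture density

The first result shows that $\hat\rho$ has small relative error wherever $\pi$ is somewhat larger than $\eta$.

**Theorem 3.1.** Let $(s_K)$ be admissible, and let $X_1$ be a fixed point or have law $\mu$. Outside an event of probability $O(K^{-A})$ for every $A$,
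$$|\hat\rho(y)-\pi(y)|\lessapprox s^2\pi(y)+\sqrt{\eta\,\pi(y)}+\eta\qquad\text{for all }y\in\mathbb R^d .$$

The proof is in Appendices A.1–A.3.

### 3.2 Central limit theorem

**Theorem 3.2 (CLT beyond the Monte Carlo rate).** Let $(s_K)$ be admissible, and let $X_1$ have any law that does not depend on $K$.

(i) Let $f$ be locally Lipschitz with a gradient of polynomial growth. There is a constant $C$ such that, if $Ks_K^{2D+2}\ge L^C$ for all large $K$, then
$$\frac{\sqrt K}{s_K}\Big(\hat S_K(f)-\mu(f)\Big)\xrightarrow{\ d\ }\mathcal N\Big(0,\int|\nabla f|^2\,d\mu\Big).$$
In particular, this holds for $s_K=K^{-a}$ whenever $0<a<1/(2D+2)$.

(ii) Let $f\in L^p(\mu)$ with $2<p<\infty$. If $s_K\ge K^{-a}$ for all large $K$ and some $a<\frac{p-2}{2(p-1)D}$, then
$$\sqrt K\big(\hat S_K(f)-\mu(f)\big)\to0\quad\text{in probability.}$$

(iii) With probability tending to one, $|\hat{\mathcal E}_K/\mathcal E-1|\lessapprox s^2K^{-1/2}+\eta$. For $s=K^{-1/(2D+4)}$, this bound is of order $K^{-1/2-1/(D+2)}$.

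The proof is in Appendices A.4 and A.5.

Part (ii) needs no smoothness of $f$. The single choice $s_K=\exp(-\sqrt{\log K})$ gives the error $o_{\mathbb P}(K^{-1/2})$ in every dimension and for every integrand with a moment of order $2+\epsilon$.

### 3.3 The optimal step size

Let $\mathcal F$ be the class of 1-Lipschitz functions bounded by one, and put
$$\operatorname{err}_K(s)=\sup_{f\in\mathcal F}\mathbb E\big|\hat S_K(f)-\mu(f)\big| .$$

**Theorem 3.3 (order of the error).** Let $X_1\sim\mu$.

(i) For every admissible sequence,
$$\operatorname{err}_K(s)\asymp_{\log}\frac{s}{\sqrt K}+\min\Big\{1,\frac1{Ks^D}\Big\}.$$
The upper bound also holds for every fixed starting point.

(ii) In case (MH), for every constant $s_0>0$,
$$\inf_{K^{-1/2}\le s\le s_0}\operatorname{err}_K(s)\asymp_{\log}K^{-\frac12-\frac1{2D+2}} .$$
Step sizes in this range attain the rate up to powers of $L$ if and only if they equal $K^{-1/(2D+2)}$ up to powers of $L$. Their mean acceptance probability tends to one.

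The proof is in Appendix A.6.

The optimal error is thus $K^{-2/3}$ for $d\le2$ and $K^{-5/8}$ for $d=3$, up to logarithms. By part (ii), every fixed step size loses a power of $K$. This includes a step size tuned to the acceptance rate $0.234$ (Roberts and Rosenthal, 2001), as in the experiments of Schuster and Klebanov.

### 3.4 Application to MH and ULA

Case (MH) includes random walk MH ($b=0$), the Metropolis adjusted Langevin algorithm (MALA, $b=-\nabla U/2$) and preconditioned Crank–Nicolson proposals. A proposal covariance $s^2\Sigma$ reduces to our setting by a linear change of variables.

The conditions on $U$ hold for all finite mixtures of nondegenerate Gaussians. They also hold in cases where geometric ergodicity fails. Take $d=1$ and ignore additive constants in $U$.

- For $U=(1+x^2)^{1/4}$, random walk MH is not geometrically ergodic (Mengersen and Tweedie, 1996).
- For $U=x^4$, MALA is not geometrically ergodic and ULA is transient (Roberts and Tweedie, 1996).

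Our theorems cover these cases because a run with admissible step size is very unlikely to reach the region where the sampler misbehaves.

### 3.5 Comparison with the idealized estimator

The faster rate comes from estimating the weights. Take $\mu=\mathcal N(0,1)$, $f(x)=x$ and $Y_k=\sqrt{1-s^2}\,X_k+s\xi_k$. MH accepts every proposal and $\rho_Y=\pi$, so the idealized estimator is the plain average of an autoregression. Its asymptotic variance is $(1+\sqrt{1-s^2})^2/s^2\ge s^{-2}$. Its fluctuations therefore have size $1/(s\sqrt K)$, while Theorem 3.2(i) gives $s/\sqrt K$ for $\hat S_K$.

## 4 Related work

Mixture weights go back to Veach and Guibas (1995). Their use with Markov chain output appears in the likelihood approach of Kong et al. (2003) and, for MH proposals, in Tan (2006). Kong et al. also observed super-efficient estimation of the normalizing constant from Gibbs output.

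Rudolf and Sprungk (2020) prove a CLT at rate $K^{-1/2}$ for the weights $\rho(Y_k)/q(Y_k|X_k)$. Its variance has no autocorrelation term. Aeckerle-Willems, Klebanov and Weissmann (2026) bound the error of importance sampling when fresh points are drawn from a kernel estimate fitted to a geometrically ergodic chain. Their bounds contain the usual Monte Carlo term.

The closest rate results are those of Delyon and Portier (2016) for independent points, and of Azaïs, Delyon and Portier (2018) for a fixed Markov chain. They showed that dividing by a kernel density estimate from the same sample can beat $K^{-1/2}$. Their bound is
$$O_{\mathbb P}\big(h^r+K^{-1/2}h^\sigma+K^{-1}h^{-d}\big),$$
where $h$ is the bandwidth, and $r$ and $\sigma$ are the smoothness of the sampling density and of the compactly supported integrand. A gain requires $r>d$ and a kernel of correspondingly high order. For $\sigma=1$, $d\ge2$ and $r\ge d+2$, their exponent equals ours.

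In MCIS the smoothing kernel is also the sampling kernel, so (1) has no counterpart of the bias $h^r$. Positive weights and a fixed number of derivatives therefore suffice in all dimensions. On the other hand, the chain changes with the bandwidth, so their regeneration analysis does not apply. We also treat unbounded supports and prove lower bounds.

Other methods beat the Monte Carlo rate as well, including stratification (Bakhvalov, 1959) and control functionals (Oates, Girolami and Chopin, 2017). Theorem 3.3 concerns the best tuning of MCIS, and does not claim optimality among all integration methods.

The proofs adapt several classical devices: path comparison (Diaconis and Stroock, 1991), random paths (Lyons and Peres, 2016), multiplicative reversiblization (Fill, 1991), and Feynman–Kac deviation bounds (Lezaud, 1998; Wu, 2000). The logarithmic sum in Lemma A.5 is familiar from online learning.

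## 5 Conclusion and outlook

With a suitably decreasing step size, the practical MCIS estimator satisfies a CLT at a rate faster than $K^{-1/2}$, using no extra target evaluations. Its error balances the local noise $s/\sqrt K$ against the mass $1/(Ks^D)$ that the proposals fail to cover.

The CLT of Schuster and Klebanov allows general proposal densities, whereas ours requires Gaussian proposals and Assumption 2.2. Our rates count target evaluations; computing the weights directly also takes $K^2$ evaluations of $q$. The dimension is fixed, and we have not tracked the constants or the powers of $\log K$. The limit law at the optimal step size and the sharp rate for $\hat{\mathcal E}_K$ remain open.

## Appendix A: Proofs

All statements are for large $K$, and the constants $c,C>0$ do not depend on $K$. A quantity is *negligible* if it is $O(K^{-A})$ for every $A$. Since $s\ge K^{-1/2}$, multiplication by a power of $1/s$ preserves negligibility. We write $Q$ for the proposal kernel and $\varphi$ for the standard Gaussian density, and we identify measures with their densities. The step size is admissible unless stated otherwise.

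### A.1 Truncation and a local Poincaré inequality

Integrating the radial condition in Assumption 2.2 gives
$$U(x)\ge|x|^\gamma/\gamma-C,\qquad \pi(tx)\ge c\,\pi(x)\quad(0\le t\le1).\tag{2}$$

Let $n=\lceil L^{2/\gamma}/s\rceil$. For $i\in\mathbb Z^d$ with $|i|_\infty\le n$, let $B_i$ be the cube of side $s$ centred at $si$. These cubes form a cube $B$. Set
$$B^\circ=\{y:\operatorname{dist}(y,B^c)\ge1\},\qquad \pi_B=\frac{\pi1_B}{\mu(B)},\qquad \kappa=\frac1{4\sqrt d\,(1+\sup_B|\nabla U|)} .$$
We use two facts repeatedly.

- **(F1)** The volume of $B$ is $\tilde O(1)$. Within distance one of $B$, so are $U$, $b$ and their derivatives named in the assumptions. Hence $\kappa\gtrapprox1$, $Ls=o(\kappa)$, and $s|b|\le1$ on $B$. Also $\pi(x)\le e\,\pi(y)$ for $x,y\in B$ with $|x-y|_\infty\le4\kappa$.
- **(F2)** On $\{y:\operatorname{dist}(y,B^c)\le2\}$, the supremum of $\pi$ is negligible, by (2). So is the integral of $\pi$ times any fixed polynomial over this set.

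The *truncated chain* follows Algorithm 1.1 but also rejects all proposals outside $B$. Let $P$ be its transition kernel on $B$. For $x\in B$, (F1) gives
$$q(y|x)\le Cs^{-d}e^{-|y-x|^2/(4s^2)}\qquad(y\in\mathbb R^d),\tag{3}$$
$$P(x,dy)\ge cs^{-d}\,dy\qquad\text{on }\{y\in B:|y-x|_\infty\le2s\}.\tag{4}$$
Define the mean one-step variance
$$\mathcal V(v)=\int\big(P(v^2)-(Pv)^2\big)\,\pi_B\,dx .$$

**Lemma A.1.** For each $v\in L^2(B)$ there is a number $\bar v$, nonnegative if $v\ge0$, such that, uniformly in $v$,
$$\max_i\ s^{-d}\int_{B_i}(v-\bar v)^2\pi_B\lessapprox s^{-D}\mathcal V(v),\qquad \int_B(v-\bar v)^2\pi_B\lessapprox s^{-2}\mathcal V(v).$$

*Proof.* Let $v_i$ be the Lebesgue average of $v$ over $B_i$. Put $\pi_i=\pi(si)$ and define $a_i\ge0$ by
$$a_i^2=\pi_i\max_{|j-i|_\infty\le1}s^{-2d}\int_{B_i}\int_{B_j}(v(y)-v(y'))^2\,dy'\,dy .$$
A variance is half the mean squared difference of two independent copies. So (4) gives $\|a\|_2^2\le Cs^{-d}\mathcal V(v)$. By Jensen's inequality, $\sqrt{\pi_i}\,|v_i-v_j|\le a_i$ for $|j-i|_\infty\le1$, and
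$$s^{-d}\int_{B_i}(v-\bar v)^2\pi_B\le C\big(a_i^2+\pi_i|v_i-\bar v|^2\big)\tag{5}$$
for any number $\bar v$.

Let $J$ be uniform on $\{j\in\mathbb Z^d:|j|_\infty\le\kappa/s\}$, and take $\bar v=\mathbb Ev_J$. With $T=2n$, join $i$ to $J$ by the path
$$\Gamma_t=\lfloor i+(t/T)(J-i)\rfloor,\qquad t=0,\dots,T,$$
rounding in each coordinate. Its steps have sup-norm at most one. The point $s\Gamma_t$ is within sup-distance $2\kappa$ of $(1-t/T)si$. Hence $\pi_{\Gamma_t}\ge c\pi_i$, by (2) and (F1). Writing $p_t(i,j)=\mathbb P(\Gamma_t=j)$, we obtain
$$\sqrt{\pi_i}\,|v_i-\bar v|\le C\sum_{t<T}\mathbb Ea_{\Gamma_t}\le C\sum_{t<T}\Big(\sum_jp_t(i,j)a_j^2\Big)^{1/2}.\tag{6}$$

For $t\ge1$, the event $\Gamma_t=j$ leaves at most $2T/t$ values for each coordinate of $J$. Since $T\lessapprox\kappa/s$, we get $p_t(i,j)\lessapprox(1+t)^{-d}$ for all $t\ge0$. Thus (6) is
$$\lessapprox\|a\|_2\sum_{t<T}(1+t)^{-d/2}\lessapprox s^{(d-D)/2}\|a\|_2 .$$
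Together with (5), this proves the first claim.

We also have $\sum_ip_t(i,j)\lessapprox1$. For $t>T/2$ this follows from the bound on $p_t$. For $t\le T/2$, given $J$, at most $3^d$ starting points $i$ lead to $\Gamma_t=j$. Minkowski's inequality in (6) now gives $\sum_i\pi_i|v_i-\bar v|^2\lessapprox T^2\|a\|_2^2$. Summing (5) over $i$ proves the second claim. ∎

### A.2 The stationary density

**Lemma A.2.** The kernel $P$ has a stationary density $\nu$ with $\pi/2\le\nu\le2\pi$ on $B$. The density $r=\nu Q$ satisfies
$$|r-\pi|\lessapprox s^2\pi+K^{-2}\quad\text{on }\mathbb R^d .\tag{7}$$

*Proof.* Once $\nu\le2\pi$ is known, (3) and (F2) show that $r$ and $\pi$ are negligible outside $B^\circ$. It is then enough to prove (7) on $B^\circ$.

For $y\in B$ and $x=y+sz\in B$, we have
$$\frac{\pi(x)q(y|x)}{\pi(y)}\,dx=e^{H}\varphi(z)\,dz,\qquad q(x|y)\,dx=e^{H_0}\varphi(z)\,dz,$$
where
$$H=U(y)-U(x)-sz\cdot b(x)-\tfrac{s^2}2|b(x)|^2,\qquad H_0=sz\cdot b(y)-\tfrac{s^2}2|b(y)|^2 .$$
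Both exponents are at most $\tilde O(1)+|z|$. If $\Lambda\ge2L$ is a large enough power of $L$, the region $|z|>\Lambda$ therefore contributes negligibly to their integrals. For $|z|\le\Lambda$,
$$H=-sz\cdot(\nabla U(y)+b(y))+\tilde O(s^2),\qquad H_0=\tilde O(s).\tag{8}$$
If $y\in B^\circ$, the whole ball $|z|\le\Lambda$ is allowed, and odd terms integrate to zero. Hence
$$\pi_BQ=(1+\tilde O(s^2))\,\pi\quad\text{on }B^\circ.\tag{9}$$
In case (MH), $P$ is the MH kernel for $\pi_B$. We take $\nu=\pi_B$, and the proof is complete.

Now consider (ULA). Write $\pi_BP=\theta\pi_B$, so that on $B$
$$\theta(y)-1=\frac{\pi_BQ(y)}{\pi_B(y)}-Q(y,B)=\int_{y+sz\in B}(e^H-e^{H_0})\,\varphi(z)\,dz.\tag{10}$$
For $|z|\le\Lambda$, Taylor's formula gives
$$\begin{aligned}H-H_0&=U(y)-U(x)+\tfrac12(x-y)\cdot(\nabla U(x)+\nabla U(y))-\tfrac{s^2}8\big(|\nabla U(x)|^2-|\nabla U(y)|^2\big)\\&=s^3\Big(\tfrac1{12}\nabla^3U(y)[z,z,z]-\tfrac14\nabla U(y)\cdot\nabla^2U(y)z\Big)+\tilde O(s^4).\end{aligned}$$
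The leading term is odd in $z$. Thus $\theta-1$ is $\tilde O(s^3)$ on $B$ and $\tilde O(s^4)$ on $B^\circ$.

In $L^2(\pi_B)$ we have $\|Pv\|^2=\int v^2\theta\pi_B-\mathcal V(v)$. Apply this to centred $v$ and use Lemma A.1. Since $sL^A\to0$ for every $A$, we get
$$\operatorname{Var}_{\pi_B}(Pv)\le e^{-2\lambda}\operatorname{Var}_{\pi_B}(v)\qquad\text{with }\lambda\gtrapprox s^2 .$$

Write $\pi_BP^j=h_j\pi_B$. Then $\int(h_{j+1}-h_j)v\,\pi_B=\int(\theta-1)(P^jv)\,\pi_B$, and $\theta-1$ is centred. By duality, $\|h_{j+1}-h_j\|\le e^{-\lambda j}$. So $h_j$ converges in $L^2(\pi_B)$ to some $h$, and $\nu=h\pi_B$ is stationary.

Since $\log(1/\min_B\pi)\lessapprox1$, there is $N\lessapprox s^{-2}$ with $\|h-h_N\|\le K^{-d-2}\min_B\pi$. As $q\le s^{-d}$,
$$|r-(h_N\pi_B)Q|\le K^{-2}\min_B\pi.\tag{11}$$
Positivity of $P$ gives $(\inf\theta)^j\le h_j\le(\sup\theta)^j$, so $h_j=1+\tilde O(s)$ for $j\le N$. Stationarity means that $\nu(y)Q(y,B)=r(y)$ on $B$, and $Q(y,B)\ge c$ by (4). With (10) and (11), this yields $\nu=(1+\tilde O(s))\pi_B$.

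To prove (7), use
$$(h_N-1)\pi_B=\sum_{j<N}\big((\theta-1)\pi_B\big)P^j .$$
The part of $\theta-1$ on $B^\circ$ contributes a density of absolute value $\tilde O(Ns^4)\pi_B=\tilde O(s^2)\pi_B$. The remaining part contributes a signed measure of total variation at most $N\pi_B(B\setminus B^\circ)$, which is negligible. Apply $Q$, and use $q\le s^{-d}$, (9) and (11). ∎

### A.3 Concentration and the proof of Theorem 3.1

**Lemma A.3.** Start the truncated chain from $\nu$. Suppose that $0\le g(x)\le Cs^{-d}e^{-|x-y|^2/(4s^2)}$ on $B$ for some $y\in\mathbb R^d$. Then, with probability at least $1-2e^{-L^2}$,
$$\Big|\frac1K\sum_{k=1}^Kg(X_k)-\nu(g)\Big|\lessapprox\sqrt{\eta\,\nu(g)}+\eta .$$
The implied factor does not depend on $g$ or $y$.

*Proof.* All norms are in $L^2(\nu)$. By stationarity and Lemma A.2,
$$\mathcal V_\nu(v):=\|v\|^2-\|Pv\|^2\ge c\,\mathcal V(v).$$

Let $v\ge0$ with $\|v\|=1$. Then $|\bar v-1|\le\|v-\bar v\|$. We also have $\sum_i\sup_{B_i}g\le Cs^{-d}$ and $\nu(g)\le C$. The two bounds of Lemma A.1 therefore give
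$$\nu\big(g(v-1)^2\big)\le2\nu\big(g(v-\bar v)^2\big)+2\nu(g)|\bar v-1|^2\le\Theta\,\mathcal V_\nu(v)$$
for some $\Theta\lessapprox s^{-D}$. Write $v^2-1=2(v-1)+(v-1)^2$ and apply the Cauchy–Schwarz inequality. For $|t|\le1/(4\Theta)$, this gives
$$2t\big(\nu(gv^2)-\nu(g)\big)-\mathcal V_\nu(v)\le4|t|\sqrt{\Theta\,\nu(g)\mathcal V_\nu(v)}-\tfrac12\mathcal V_\nu(v)\le8t^2\Theta\,\nu(g).\tag{12}$$

Consider the positive operator $P_tu=P(e^{tg}u)$. To bound its norm, it suffices to take $u\ge0$, scaled so that $v=e^{tg}u$ has norm one. Then
$$\|P_tu\|^2=1-\mathcal V_\nu(v)\le e^{-\mathcal V_\nu(v)},\qquad \|u\|^2=\nu(e^{-2tg}v^2)\ge e^{-2t\nu(gv^2)},$$
the last step by Jensen's inequality. By (12), $\|P_t\|\le\exp(t\nu(g)+4t^2\Theta\nu(g))$. Hence
$$\mathbb E\exp\Big(t\sum_{k=1}^K\big(g(X_k)-\nu(g)\big)\Big)=e^{-Kt\nu(g)}\,\nu(P_t^K1)\le e^{4Kt^2\Theta\nu(g)} .$$
Use Chernoff's bound with $|t|=\min\{1/(4\Theta),\,L/(2\sqrt{K\Theta\nu(g)})\}$. With the stated probability, the deviation is at most $4L\sqrt{\Theta\nu(g)/K}+4\Theta L^2/K$. ∎

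From now on the truncated chain starts from a fixed point $x_1$ or from $\pi_B$. The latter differs negligibly from $\mu$ in total variation. The functions $q(\cdot|x)$, $r$ and $\hat\rho$ extend to entire functions on $\mathbb C^d$, and
$$|q(z|x)|\le e^{d/2}q(\operatorname{Re}z|x)\qquad\text{if }|\operatorname{Im}z|_\infty\le s.\tag{13}$$

**Proposition A.4.** There are a number $\eta_1$ with $\eta\le\eta_1\lessapprox\eta$ and an event $\Omega$, with $\mathbb P(\Omega^c)$ negligible, on which $Y_k\in B$ and $|\xi_k|\le L$ for all $k\le K$, and
$$|\hat\rho(z)-r(z)|\le\sqrt{\eta_1\pi(\operatorname{Re}z)}+\eta_1\qquad\text{whenever }|\operatorname{Im}z|_\infty\le s.\tag{14}$$
Moreover, $\bar r=\mathbb E\hat\rho$ satisfies $\bar r\le3\pi+3\eta_1$, and $\int_{B^c}(1+|y|)^A\bar r\,dy$ is negligible for every $A$.

*Proof.* First suppose that $X_1\sim\nu$. For fixed $z$, split $q(z|\cdot)$ into the positive and negative parts of its real and imaginary parts. By (3) and (13), Lemma A.3 applies to each part. With probability at least $1-8e^{-L^2}$,
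$$|\hat\rho(z)-r(z)|\lessapprox\sqrt{\eta\,r(\operatorname{Re}z)}+\eta .$$
On the strip, $r$ and $\hat\rho$ are $Cs^{-d-1}$-Lipschitz. They are negligible where $\operatorname{dist}(\operatorname{Re}z,B)\ge1$. Cover the rest of the strip by a net of mesh $K^{-d-2}$, which has polynomially many points. A union bound and (7) give (14) outside an event of negligible probability. Since $\pi_B\le3\nu$, the same holds for $X_1\sim\pi_B$.

For a fixed starting point, (3) and (F1) give, for $y\in B$,
$$\frac{q(y|x_1)}{\pi(y)}\le\frac{Cs^{-d}}{\pi(x_1)}\exp\Big(-\frac{|y-x_1|^2}{4s^2}+\frac{|y-x_1|}\kappa\Big)\le C's^{-d}.$$
With (4), this yields $\delta_{x_1}P\le(1-c)\delta_{x_1}+Cs^{-d}\nu$. Iteration gives
$$\delta_{x_1}P^k\le(1-c)^k\delta_{x_1}+Cs^{-d}\nu.\tag{15}$$
After $\lceil L^2\rceil$ steps, the law of the run is thus at most $Cs^{-d}$ times the stationary law, plus a measure of negligible mass. Shifting the averaging window by $\lceil L^2\rceil$ steps changes $\hat\rho$ on the strip by at most $CL^2s^{-d}/K\lessapprox\eta$. This proves (14) for a fixed starting point.

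By (3), $\int_{B^c}(1+|y|)^Aq(y|x)\,dy$ is negligible for $x\in B^\circ$ and is $\tilde O(1)$ for $x\in B$. By (F2), together with (15) or $\pi_B\le3\nu$, the probability that $X_k\notin B^\circ$ is negligible uniformly in $k$. This proves the tail bound for $\bar r$. It also shows that a proposal leaves $B$ with negligible probability. The event $\max_k|\xi_k|>L$ has negligible probability too. Finally, (7), (14) and $\hat\rho\le s^{-d}$ give $\bar r\le3\pi+3\eta_1$. ∎

When driven by the same random numbers, the original and truncated runs coincide on $\Omega$. So (7) and (14) prove **Theorem 3.1**, and we may continue to work with the truncated chain.

### A.4 Linearization of the estimator

For deterministic $g$, orthogonality of martingale differences gives
$$\mathbb EM(g)^2\le\frac1K\int g^2\bar r,\qquad \mathbb EM(g)^2\le\frac{s^2}K\int|\nabla g|^2\bar r.\tag{16}$$
The second bound is for locally Lipschitz $g$. It uses the Gaussian Poincaré inequality $\operatorname{Var}g(m+s\xi)\le s^2\,\mathbb E|\nabla g(m+s\xi)|^2$.

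The next lemma controls the weights where $\hat\rho$ is inaccurate. It holds for any acceptance rule.

**Lemma A.5.** Let $K^{-1/2}\le s\le s_0$ and $\Omega_0=\{\max_{k\le K}|\xi_k|\le L\}$. For every measurable $g\ge0$,
$$\mathbb E[1_{\Omega_0}\hat I(g)]\le CL^2\mu(g).$$

*Proof.* Put $\sigma_k(y)=\sum_{j\le k}q(y|X_j)$ and $\epsilon=e^{-L^2}$. On $\Omega_0$ we have $q(Y_k|X_k)\ge\epsilon$, so $K\hat\rho(Y_k)\ge(\epsilon+\sigma_k(Y_k))/2$. The function $\sigma_k$ is known before $Y_k$ is drawn. Therefore
$$\mathbb E[1_{\Omega_0}\hat I(g)]\le2\,\mathbb E\int g\pi\sum_{k=1}^K\frac{\sigma_k-\sigma_{k-1}}{\epsilon+\sigma_k}\,dy\le2\mu(g)\log\Big(1+\frac{Ks^{-d}}\epsilon\Big).\qquad∎$$

Partition $\mathbb R^d$ into cubes $F$ with centres $y_F$ and side $\ell=c_0s$. The small constant $c_0=c_0(d)$ is chosen below. Let $G$ be the union of those cubes for which $\pi(y_F)\ge L\eta_1$.

Since $\eta\ge1/K$, (F2) gives $G\subset B^\circ$. Put $w=\pi/r$. By (F1), (7) and Proposition A.4,
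$$\pi\ge\eta,\quad\bar r\le C\pi,\quad w=1+\tilde O(s^2)\quad\text{on }G;\qquad\pi+\bar r\lessapprox\eta\quad\text{on }B\setminus G.\tag{17}$$

**Proposition A.6.** Uniformly in $f\in L^2(\mu)$,
$$\mathbb E\Big[1_\Omega\big|\hat I(f)-\mu(f)-M(f1_G)\big|\Big]\lessapprox\frac{s^2}{\sqrt K}\|f\|_{L^2(\mu)}+\eta\Big(\int_Gf^2\,dy\Big)^{1/2}+\mu(|f|1_{G^c}).$$

*Proof.* Lemma A.5 bounds the contribution of $f1_{G^c}$ by the last term. With $u=r/\hat\rho-1$, identity (1) gives
$$\hat I(f1_G)-\mu(f1_G)-M(f1_G)=M\big(f(w-1)1_G\big)+M(fwu1_G).$$
By (16) and (17), the first summand has $L^1$ norm $\tilde O(s^2K^{-1/2})\|f\|_{L^2(\mu)}$. The second summand contains the random function $u$, which we expand in deterministic functions on each cube.

Fix $F\subset G$. By (7), (13) and (F1), $|r|\le2e^{d/2}\pi(y_F)$ on the complex polydisc of radius $s$ about $y_F$. Also $r(y_F)=(1+o(1))\pi(y_F)$. By Cauchy's estimates, we can choose $c_0$ so that $|r|\ge\pi(y_F)/2$ on the closed polydisc of radius $\ell$.

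On that polydisc and on $\Omega$, (14) gives
$$|\hat\rho-r|\le C\sqrt{\eta_1\pi(y_F)}\le CL^{-1/2}\pi(y_F).$$
So $u$ is holomorphic there and bounded by $C\sqrt{\eta_1/\pi(y_F)}$. Cauchy's estimates now give, on $F$,
$$u=\sum_{\beta\in\mathbb N_0^d}c_{F,\beta}\,e_{F,\beta},\qquad e_{F,\beta}(y)=\Big(\frac{y-y_F}\ell\Big)^\beta1_F(y),\qquad|c_{F,\beta}|\le C\sqrt{\frac{\eta_1}{\pi(y_F)}} .$$
The series converges uniformly, because $|e_{F,\beta}|\le2^{-|\beta|}$.

The coefficients are random, but their bounds are deterministic. So (16) and (17) yield
$$\mathbb E\big[1_\Omega|M(fwu1_G)|\big]\le C\sum_{F\subset G}\sum_\beta\sqrt{\frac{\eta_1}{\pi(y_F)}}\;\mathbb E|M(fwe_{F,\beta})|\le C\sqrt{\frac{\eta_1}K}\sum_{F\subset G}\Big(\int_Ff^2\,dy\Big)^{1/2}.$$
There are $\tilde O(s^{-d})$ cubes in $G$, and $s^{-d}/K\le\eta$. The Cauchy–Schwarz inequality bounds the last expression by $\tilde O(\eta)(\int_Gf^2\,dy)^{1/2}$. ∎

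Suppose that $f$ has polynomial growth. Then $|f|\lessapprox1$ on $B$. By (17) and the tail bounds, $\int_{G^c}|f|(\pi+\bar r)\lessapprox\eta$. Since $\mathbb E|M(f1_{G^c})|\le2\int_{G^c}|f|\bar r$, we obtain
$$\mathbb E\Big[1_\Omega\big|\hat I(f)-\mu(f)-M(f)\big|\Big]\lessapprox\frac{s^2}{\sqrt K}+\eta.\tag{18}$$
This is uniform over functions dominated by a fixed polynomial.

### A.5 Proof of Theorem 3.2

By conditioning on $X_1$ and dominated convergence, we may assume a fixed starting point.

*Part (iii).* Apply (18) to $f=1$, note that $M(1)=0$, and use Markov's inequality.

In particular, $\hat I(1)\to1$ in probability under the conditions of (i) or (ii). Put $f_0=f-\mu(f)$. Since $\hat S_K(f)-\mu(f)=\hat I(f_0)/\hat I(1)$, it remains to study $\hat I(f_0)$.

*Part (i).* Multiplied by $\sqrt K/s$, the remainder in (18) is $\tilde O\big(s+(Ks^{2D+2})^{-1/2}\big)$. This tends to zero if the constant $C$ in the theorem is large enough. As $M(f_0)=M(f)$, it suffices to prove the CLT for $\sqrt KM(f)/s$.

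First let $f\in C_c^\infty$. The martingale differences
$$\zeta_k=\frac{f(Y_k)-Qf(X_k)}s=\nabla f(m_k)\cdot\xi_k+O\big(s(1+|\xi_k|^2)\big)$$
have uniformly bounded fourth moments. Their conditional variances are $Q(|\nabla f|^2)(X_k)+O(s)$. The average of these is $\int|\nabla f|^2\hat\rho+O(s)$, which tends to $\mu(|\nabla f|^2)$ in probability by (7) and (14).

We use the martingale CLT in the following form (Hall and Heyde, 1980, Section 3.2). If the conditional variances in the rows of a martingale difference array have sums converging in probability to a constant $\sigma^2$, and the fourth moments have sums converging to zero, then the row sums converge in law to $\mathcal N(0,\sigma^2)$. Applied to $\zeta_k/\sqrt K$, this gives the claim.

For general $f$, cutting off and mollifying gives $g\in C_c^\infty$ with $\mu(|\nabla(f-g)|^2)$ arbitrarily small. By (16) and Proposition A.4,
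$$\limsup_{K\to\infty}\frac K{s^2}\,\mathbb EM(f-g)^2\le3\mu\big(|\nabla(f-g)|^2\big).$$
The CLT therefore passes from the approximations to $f$.

*Part (ii).* By (17) and Hölder's inequality,
$$\Big(\int_Gf_0^2\,dy\Big)^{1/2}\lessapprox\eta^{-1/p}\|f_0\|_{L^p(\mu)},\qquad\mu(|f_0|1_{G^c})\lessapprox\eta^{1-1/p}\|f_0\|_{L^p(\mu)} .$$
The condition on $a$ says that $(1-aD)(1-1/p)>1/2$. So the remainder in Proposition A.6 is $o(K^{-1/2})$.

Any $g\in C_c^\infty$ is supported in $G$ for large $K$. Then (16) and (17) give
$$K\,\mathbb EM(f_01_G)^2\le C\|f_0-g\|_{L^2(\mu)}^2+2s^2\|\nabla g\|_\infty^2 .$$
Let $K\to\infty$, and then let $g\to f_0$ in $L^2(\mu)$. ∎

### A.6 Proof of Theorem 3.3

*Step 1: the upper bound.* Let $f\in\mathcal F$. The weights are positive, so $|\hat S_K(f_0)|\le2$. The identity $\hat S_K(f_0)=\hat I(f_0)+\hat S_K(f_0)(1-\hat I(1))$ gives
$$|\hat S_K(f)-\mu(f)|\le\min\big\{2,\ |\hat I(f_0)|+2|\hat I(1)-1|\big\}.$$
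By (16), $\mathbb E|M(f)|\le s/\sqrt K$. Now apply (18) on $\Omega$, and use the bound $2$ on $\Omega^c$.

*Step 2: the lower bound $\min(1,\eta)$.* We place a bump in a region that the run does not cover. Start the truncated chain from $\pi_B$, so that every $X_k$ has density at most $3\nu$.

Put $t=L^{-A}\min(1,\eta)$, with $A$ to be chosen. The logarithmic exponents in this step do not depend on $A$. Note that
$$t(1+1/\eta)\le2L^{-A}.\tag{19}$$
By continuity there is $y_0$ with $\pi(y_0)=t$. By (F1) and (F2), the ball $W$ of radius $4\kappa$ about $y_0$ lies in $B^\circ$, and $t/e\le\pi\le et$ on $W$. The function
$$f(y)=(\kappa-|y-y_0|)_+$$
belongs to $\mathcal F$, and $\mu(f)\gtrapprox t$. It suffices to show that $\hat S_K(f)\le\mu(f)/2$ with probability tending to one, for a large fixed $A$.

Let $d\ge2$. On $\Omega$ we have $|Y_k-X_k|\le(L+1)s$, and always $K\hat\rho(Y_k)\ge q(Y_k|X_k)$. Therefore
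$$\mathbb E[1_\Omega\hat I(f)]\le3K\int f(y)\pi(y)\,\nu\big(\{x:|x-y|\le(L+1)s\}\big)\,dy\lessapprox Ks^d\,t\,\mu(f)=\frac t\eta\,\mu(f).$$
For the denominator, (7) shows that $\mathbb P(\pi(Y_k)<1/L)\to0$ uniformly in $k$. So, with probability tending to one, at least half of the proposals satisfy $\pi(Y_k)\ge1/L$. On $\Omega$ we also have $\sup\hat\rho\lessapprox1+\eta$. Together these give $\hat I(1)\gtrapprox1/(1+\eta)$. By Markov's inequality and (19), $\hat S_K(f)\lessapprox L^{-A}\mu(f)$ with probability tending to one. A large $A$ gives the claim.

Let $d=1$. Choose a smooth $\chi$ with values in $[0,1]$ and $|\chi'|+|\chi''|\lessapprox1$. Let it equal one for $|x-y_0|\le2\kappa$ and vanish for $|x-y_0|\ge3\kappa$.

On $W$, Taylor's formula gives $|Q\chi-\chi|\lessapprox s^2$. A proposal from $B^\circ$ with $|\xi|\le L$ is rejected with probability $\tilde O(s)$. For ULA this probability is zero, and for MH the bound follows from (8), since the Hastings ratio is $e^{H-H_0}$. Such a proposal changes $\chi$ by $\tilde O(s)$. Hence $|P\chi-\chi|\lessapprox s^2$ on $W$. Outside $W$, this difference is negligible.

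Stop the martingale $\chi(X_k)-\sum_{j<k}(P\chi-\chi)(X_j)$ when $\chi(X_k)$ first equals one, or at time $K$. This gives
$$\mathbb P\Big(\max_{k\le K}\chi(X_k)=1\Big)\le3\nu(\chi)+3K\nu(|P\chi-\chi|)\lessapprox t(1+Ks^2)=t(1+1/\eta).$$
By (19), this probability tends to zero for large $A$. On $\Omega$, $f(Y_k)>0$ implies $\chi(X_k)=1$. Thus $\hat S_K(f)=0$ with probability tending to one.

*Step 3: the lower bound $s/\sqrt K$.* Fix a nonconstant $f\in\mathcal F$, and let $C$ be its constant in Theorem 3.2(i). Apply that theorem to the admissible sequence $\max\{s_K,(L^C/K)^{1/(2D+2)}\}$. It gives $\operatorname{err}_K(s)\ge cs/\sqrt K$ for all large $K$ with $Ks^{2D+2}\ge L^C$. For the other $K$, we have $s/\sqrt K\lessapprox\min(1,\eta)$, and Step 2 applies. This proves part (i).

*Step 4: larger step sizes.* Consider the original MH chain with $X_1\sim\mu$ and any $s\in[K^{-1/2},s_0]$. We show that
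$$\operatorname{err}_K(s)\gtrapprox s^{A_d}K^{-1/2}\tag{20}$$
for a constant $A_d\ge1$.

Put $\delta=s/L^2$, and redefine $\ell=\delta s^{d/2}/L$ and $F=[-\ell,\ell]^d$. Fix a smooth odd function $\psi_0\not\equiv0$, supported in $[-1,1]^d$ and bounded by one. Define
$$\psi(y)=\psi_0(y/\ell),\qquad e_\beta(y)=(y/\delta)^\beta,\qquad R=2\sum_{\beta\ne0}|M(\psi e_\beta)| .$$

For $|x|\le s$ and $y\in F$, we have $q(y|x)\ge cs^{-d}$. Since $\int\psi=0$, the conditional variance of $\psi(Y_k)$ given $X_k=x$ is then at least $cs^{-d}\ell^d$. These points $x$ have $\mu$-measure at least $cs^d$. By stationarity, $\|M(\psi)\|_2\ge c\sqrt{\ell^d/K}$.

On $F$ we have $|e_\beta|\le(s^{d/2}/L)^{|\beta|}$. Together with $q\le s^{-d}$, this gives $\|R\|_2\le CL^{-1}\sqrt{\ell^d/K}$. Azuma's inequality gives $\|M(\psi)\|_4\le CK^{-1/2}$. So $Z=(|M(\psi)|-R)_+$ satisfies $\|Z\|_2\ge c\sqrt{\ell^d/K}$ and $\|Z\|_4\le CK^{-1/2}$. By the Paley–Zygmund inequality,
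$$\mathbb P\big(Z\ge c\sqrt{\ell^d/K}\big)\ge c\,\ell^{2d}.\tag{21}$$

Work on the intersection of this event with $\Omega_0$. Some proposal mean then satisfies $|m_k|\le(L+1)s$. Otherwise no proposal would lie in $F$, and $\hat\rho$ would be negligible on $F$, which would make $M(\psi)$ negligible.

Let $z\in\mathbb C^d$ with $|z|_\infty\le\delta$. Components with $|m_j|\le2Ls$ satisfy $q(z|X_j)=(1+O(1/L))\,q(0|X_j)$. All other components have modulus at most $s^{-d}e^{-L^2}$. Their sum is negligible relative to $q(0|X_k)\ge cs^{-d}e^{-(L+1)^2/2}$. Hence $\hat\rho(z)=(1+O(1/L))\hat\rho(0)$.

By Cauchy's estimates, $\hat\rho(0)/\hat\rho=1+\sum_{\beta\ne0}c_\beta e_\beta$ on $F$, with $|c_\beta|\le2$. Identity (1) now gives
$$\hat\rho(0)\,|\hat I(\psi/\pi)|=\big|M\big(\psi\,\hat\rho(0)/\hat\rho\big)\big|\ge Z .$$
For small $c$, the function $f=c\ell\psi/\pi$ belongs to $\mathcal F$, and $\mu(f)=0$. Since $\hat\rho(0)\le s^{-d}$, we get $|\hat S_K(f)|\ge c\ell s^dZ/\hat I(1)$.

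By Lemma A.5 and Markov's inequality, $\Omega_0$ occurs and $\hat I(1)\lessapprox\ell^{-2d}$, except on an event whose probability is at most half the lower bound in (21). Therefore
$$\mathbb E|\hat S_K(f)|\gtrapprox s^d\,\ell^{1+9d/2}\,K^{-1/2}.$$
As $\ell=s^{1+d/2}L^{-3}$, this proves (20).

*Step 5: proof of part (ii).* Choose $a>0$ with $aA_d<1/(2D+2)$. For $K^{-a}\le s\le s_0$, the bound (20) exceeds the claimed optimal rate by a power of $K$.

Every sequence in $[K^{-1/2},K^{-a}]$ is admissible, so part (i) holds uniformly on this interval. Its first term increases with $s$ and its second term decreases. They balance at $s=K^{-1/(2D+2)}$, where both equal $K^{-1/2-1/(2D+2)}$. This gives the infimum and characterizes the step sizes that attain it.

For those step sizes, $X_k\in B^\circ$ and $|\xi_k|\le L$ with probability tending to one. By (8), the acceptance probability is then $1-\tilde O(s)$. ∎
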